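# Efficiently learning the graph of an Ising model that keeps changing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of recovering the graph of an Ising model whose couplings and fields are reset by an adversary after every few samples. None of the models is then observed for long enough to estimate it. For graphs on $p$ nodes of degree at most $d$, we ask whether one can still avoid the $p^{\Theta(d)}$ cost of searching over all neighborhoods.

We show that the answer changes between three and four samples per model. With four, a simple reweighting procedure finds the graph from $O(\log p)$ models in time $\widetilde O(p^2)$, at any temperature. With three, every statistical query algorithm has complexity $p^{\Omega(d)}$. This holds even for antiferromagnets, whose graph is already determined by two samples per model. The algorithm rests on a new structural property of Ising models. One consequence is that the covariance of a spin with any other spin is at most $d^{d/2+1}$ times its largest covariance with a neighbor, whatever the parameters. The exponent $d/2$ is sharp.

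## 1 Introduction

Structure learning asks for the graph of a graphical model and treats the parameters as a nuisance. Often the graph is also the only stable feature of the data. The same anatomical connections have different strengths in different subjects, and the same lattice carries different disorder in different specimens of a spin glass.

Bresler [3] showed that the graph of any bounded-degree Ising model can be learned from i.i.d. samples in time $\widetilde O(p^2)$. Here and below, $\widetilde O$ hides powers of $\log p$ and constants depending on the degree and the parameter bounds. His algorithm has an unusual feature: it never estimates a parameter. It uses only a measure of influence, and the fact that every node has an influential neighbor.

This suggests a question. *Can the graph be learned just as quickly when the parameters cannot be learned at all?* To make this precise, we let the data arrive in batches of $m$ samples, where $m$ is a small absolute constant. Each batch comes from its own Ising model on the unknown graph. We determine the least $m$ for which exhaustive search can be avoided, with the lower bound holding in the statistical query model.

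### 1.1 Complexity of structure learning

Testing conditional independence for all candidate neighborhoods takes time $p^{\Theta(d)}$ [5]. As in [3], we call an algorithm efficient if its exponent of $p$ is independent of $d$. For i.i.d. data there are two families of efficient algorithms. The first is greedy, and its analysis charges each step to a decrease in conditional entropy [3, 13]. The second fits the conditional law of each spin and thresholds the fitted couplings. It has much better sample complexity [16, 26, 27].

Exhaustive search adapts easily to batches. Conditional independence is a quadratic identity in the probabilities, so the square of its defect has an unbiased estimate from four samples. The difficulty lies in the running time, because neither efficient family adapts in this way.

Regression on the pooled data fails because the couplings may average to zero, while changing fields create dependence between non-neighbors. The greedy method uses conditional probabilities, which are ratios and have no unbiased estimates. We can instead require two samples of a batch to agree on the conditioning set $S$. But this reweights both the configurations and the models, by factors that may be exponential in $|S|$. The guaranteed decreases in entropy then form a convergent series, and they no longer bound the number of steps.

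### 1.2 Results

We begin with the structural property. Bresler's version gives each node a neighbor whose influence exceeds a constant, which vanishes at low temperature. Distant nodes may have larger influence than any neighbor. We show that they can be larger only by a factor depending on the degree.

**Proposition 1.1** (Structural property, simplest case). *In any Ising model of maximum degree $d$, for any non-isolated node $u$ and any $j\ne u$,*
$$|\mathrm{Cov}(X_u,X_j)|\le d^{d/2+1}\max_{i\in\partial u}|\mathrm{Cov}(X_u,X_i)| .$$
*The best possible factor is $d^{(1/2+o(1))d}$.*

The full statement is Proposition 5.1. It allows a soft form of conditioning, in which each node carries a weight, and it shows that the influential nodes always have small total weight. This replaces the entropy argument.

**Theorem 1.2** (Four samples, informal). *Suppose each batch consists of four samples from an adversarially chosen Ising model on a fixed graph of bounded degree. If the parameters are bounded and each edge is non-negligible on average, then the graph can be learned from $O(\log p)$ batches in time $O(p^2\log^2p)$.*

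**Theorem 1.3** (Three samples, informal). *Suppose all the models are antiferromagnetic. Then $O(\log p)$ batches of two samples determine the graph, which can be found in time $p^{O(d)}$. But even with three samples per batch, every statistical query algorithm needs $p^{\Omega(d)}$ queries or tolerance $p^{-\Omega(d)}$.*

The precise statements are Theorem 4.1, Proposition 8.1 and Theorem 8.2. Thus for antiferromagnets the fourth sample is statistically unnecessary, yet it lowers the exponent of $p$ from $\Theta(d)$ to $2$. For ferromagnets there is no such gap, since our algorithm then works with two samples per batch.

Sections 2 and 3 define the problem and our measure of influence. Section 4 gives the algorithm, and Section 5 analyzes it assuming the structural property, which is proved in Sections 6 and 7. Section 8 contains the lower bounds, and Section 9 proves a concentration lemma.

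### 1.3 Other related work

The closest work on Ising models is by Xie and Honorio [28]. They recover the common support of random tasks, with a constant number of samples each, by pooled logistic regression. They need incoherence, a nonzero common parameter on each edge, and a centering condition on the deviations from it. We need none of these.

Tran, Abramenko and Jung [25] study Gaussian data that are i.i.d. within blocks. They use exhaustive search, with blocks longer than three times the degree. Tan, Ning, Witten and Liu [24] use replicates to remove subject-specific latent effects when the interactions are shared. Sood and Shah [23] treat two-component mixtures of pairwise models. A statistical query lower bound of $p^{\Omega(d)}$ was known for i.i.d. samples from models with high-order interactions [4].

Several of our tools come from elsewhere. Passing to the difference of two samples is the duplicate-variable method for correlation inequalities [18]. Multiplying estimates from two halves of a small batch is used in meta-learning [17]. The doubling of weights follows Littlestone [19] and Clarkson [7].

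Proposition 1.1 is a soft analogue of the discriminator lemma for threshold gates [12]. For zero-field ferromagnets it holds with factor $d$, by Simon's inequality [22]. Section 7 combines an argument of Banaszczyk [2] with the proof of the level-one inequality (see [6, 20]). Its conclusion is akin to Eldan's covariance bound under Gaussian localization [9]. Deriving query lower bounds from matching moments is standard [8, 10], and the work in Section 8 lies in matching them with antiferromagnets.

## 2 Preliminaries

### 2.1 Ising model

Let $G=(V,E)$ have $p\ge2$ nodes and maximum degree at most $d\ge 1$, and let $\partial u$ be the set of neighbors of $u$. An Ising model on $G$ is a law
$$P_\theta(x)\propto\exp\Big(\sum_{\{i,j\}\in E}\theta_{ij}x_ix_j+\sum_{i\in V}\theta_ix_i\Big),\qquad x\in\{\pm1\}^V .$$
It is ferromagnetic if all $\theta_{ij}\ge0$ and antiferromagnetic if all $\theta_{ij}\le0$. Let $\Omega_{\beta,h}(G)$ be the set of parameters with $|\theta_{ij}|\le\beta$ and $|\theta_i|\le h$. We have
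$$\mathsf E[X_u\mid X_{V\setminus u}]=\tanh\Big(\theta_u+\sum_{i\in\partial u}\theta_{ui}X_i\Big),\tag{1}$$
and the argument of $\tanh$ is at most $\gamma:=\beta d+h$ in absolute value.

### 2.2 Learning from batches

For $t=1,\dots,n$, an adversary chooses $\theta^{(t)}\in\Omega_{\beta,h}(G)$, possibly at random and with knowledge of the earlier batches. The learner then receives $m$ independent samples from $P_{\theta^{(t)}}$. The only further requirement is
$$\frac1n\sum_{t=1}^n|\theta^{(t)}_{ij}|\ge\alpha\qquad\text{for every }\{i,j\}\in E.\tag{2}$$
So a coupling may change sign, and may vanish in many batches. The learner knows $d,\alpha,\beta,h$ and must output $G$.

For the lower bound the parameters are i.i.d. across batches. A *statistical query algorithm* [15, 10] adaptively submits functions $f$ from batches to $[-1,1]$. For each one it receives $\mathsf Ef$, up to an adversarial error bounded by the *tolerance*. The algorithms of this paper can all be run in this model with constant tolerance.

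## 3 Measuring influence with two samples

Fix a node $u$. A *soft set* is a vector $\rho$ indexed by $V\setminus u$, with entries in $[0,1)\cup\{\infty\}$. Its *hard part* and its *size* are
$$S=\{j:\rho_j=\infty\},\qquad |\rho|=\sum_j\min(\rho_j,1).$$
We identify an ordinary set with the soft set that is $\infty$ on it and $0$ elsewhere.

Let $X,X'$ be independent samples from $P_\theta$, and put
$$\Delta=\tfrac12(X-X')\in\{0,\pm1\}^V,\qquad W_\rho=\prod_{j\ne u:\ \Delta_j\ne0}e^{-\rho_j}.$$
The weight $W_\rho$ forces the two samples to agree on $S$ and penalizes disagreement elsewhere. The *influence* of $j\neq u$ on $u$ is
$$\nu_j(\rho;\theta)=\mathsf E[W_\rho\,\Delta_u\Delta_j].$$
For an ordinary set $S$ it equals $\frac12\sum_{x_S}P_\theta(x_S)^2\,\mathrm{Cov}(X_u,X_j\mid x_S)$.

The *score* of $j$ is its mean square influence,
$$s_j(\rho)=\frac1n\sum_{t=1}^n\nu_j(\rho;\theta^{(t)})^2 .$$
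Split batch $t$ into two pairs of samples, and let $\xi_t$ and $\xi_t'$ be the values of $W_\rho\Delta_u\Delta_j$ on the two pairs. The empirical score is
$$\hat s_j(\rho)=\frac1n\sum_{t=1}^n\xi_t\,\xi'_t .$$
When batches have only two samples we use instead $\bar\nu_j(\rho)=\frac1n\sum_t\nu_j(\rho;\theta^{(t)})$ and its estimate $\hat\nu_j(\rho)=\frac1n\sum_t\xi_t$.

**Lemma 3.1.** *Let $\lambda>0$ and $\zeta\in(0,1)$. With probability at least $1-\zeta$, for all $u\ne j$ and all soft sets of size at most $\lambda$,*
$$|\hat s_j(\rho)-s_j(\rho)|\le\sqrt{\frac{(4\lambda+12)\ln(p/\zeta)}{n}} .$$
*The same statement holds for $|\hat\nu_j(\rho)-\bar\nu_j(\rho)|$.*

The proof is in Section 9. Since the bound is uniform in $\rho$, the algorithm can reuse the same data in every round.

## 4 Algorithm

Define
$$\kappa=\frac{e^{-4\gamma}}{4d},\qquad \Lambda=\ln\frac2\kappa,\qquad K=d^{d/2+1},\qquad \mu=\frac1{(dK)^2},$$
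$$\lambda=\frac{64\,d\Lambda}{\mu^2},\qquad B_0=(\kappa\alpha e^{-\lambda})^2,\qquad \tau=\frac{\mu B_0}2 .$$

To find $\partial u$, the algorithm spreads a conditioning budget $\lambda$ over all the other nodes. In each round it doubles the share of every node whose score is comparable to the largest. Nodes whose share reaches one are conditioned on fully. They play the role of the pseudo-neighborhood of [3], except that they may leave it again.

> **Algorithm** SoftNbhd$(u)$
>
> *Reweighting:*
> 1. Let $\pi$ be the uniform distribution on $V\setminus u$.
> 2. Let $S=\{j:\lambda\pi_j\ge1\}$. Put $\rho_j=\infty$ for $j\in S$ and $\rho_j=\lambda\pi_j$ otherwise.
> 3. Let $\eta=\max_j\hat s_j(\rho)$. If $\eta<\tau$, go to Step 5.
> 4. Let $A=\{j:\hat s_j(\rho)\ge\mu\eta/4\}$. Double $\pi_j$ for all $j\in A$, renormalize $\pi$, and go to Step 2.
>
> *Pruning:*
>
> 5. Output $\{i\in S:\hat s_i(S\setminus i)\ge\tau\}$.

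**Theorem 4.1.** *Suppose the batches have four samples, (2) holds, and*
$$n\ge e^{5\lambda}\alpha^{-4}\ln(p/\zeta).$$
*With probability at least $1-\zeta$, for every $u$, SoftNbhd$(u)$ executes Step 4 at most $2d\log_2p$ times and outputs $\partial u$. The total run-time over all nodes is $O(d\,np^2\log p)$.*

*If all the models are ferromagnetic, the same conclusion holds for batches of two samples and $n\ge e^{5\lambda}\alpha^{-2}\ln(p/\zeta)$, with $\hat\nu_j^2$ used in place of $\hat s_j$.*

**Remark 4.2.** We have $\lambda=64d^5K^4(4\gamma+\ln 8d)$. So for fixed $d$ the size of the pseudo-neighborhood is linear in $\beta+h$ and independent of $\alpha$. The bound in [3] is exponential in $\beta+h$ and polynomial in $1/\alpha$.

The proof also allows $K=1/\kappa$. It allows $K=d$ if, within each model, the nonzero couplings at each node have equal magnitude, as in a $\pm J$ spin glass. In that case $\lambda=O(d^9(1+\gamma+\ln d))$.

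## 5 Algorithm correctness

### 5.1 Key structural result

The following proposition concerns a single model. It is proved in Section 6.

**Proposition 5.1.** *Let $\theta\in\Omega_{\beta,h}(G)$. Fix $u$ and a soft set $\rho$ with hard part $S$. Write $U=\partial u\setminus S$ and $\nu_j=\nu_j(\rho;\theta)$. There is a number $a\ge0$, equal to zero if $U=\varnothing$, such that:*

*(a) $|\nu_j|\le a$ for all $j\ne u$;*

*(b) if $U\ne\varnothing$, then $\max_{i\in U}|\nu_i|\ge a/K$;*

*(c) $\sum_{j\notin S}\rho_j\nu_j^2\le\Lambda a^2$;*

*(d) $a\ge\kappa e^{-|\rho|}\sum_{i\in U}|\theta_{ui}|$.*

Parts (a) and (b) with $\rho=0$ give the inequality in Proposition 1.1.

Two features matter for the algorithm. First, the constant $\Lambda$ in (c) does not grow with the size of $\rho$. Second, (a), (b) and (c) all involve the same scale $a$. This scale may vary enormously between models, but the three inequalities survive averaging.

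**Corollary 5.2.** *Assume (2). For every soft set $\rho$ of size at most $\lambda$ there is $B=B(\rho)\geq 0$ such that*
$$s_j(\rho)\le B\ \text{ for all }j,\qquad \sum_{j\notin S}\rho_js_j(\rho)\le\Lambda B .$$
*If $\partial u\subseteq S$, then $B=0$. Otherwise $B\ge B_0$, and some $i\in\partial u\setminus S$ has $s_i(\rho)\ge\mu B$.*

*Proof.* Let $a_t$ be the number given by Proposition 5.1 for $\theta^{(t)}$, and put $B=\frac1n\sum_ta_t^2$. The displayed bounds follow by averaging (a) and (c). If $U\ne\varnothing$, then (d), (2) and Jensen's inequality give $B\ge B_0$. By (b) we have $\sum_{i\in U}s_i\ge B/K^2$, and $|U|\le d$. ∎

### 5.2 Doubling argument and run-time bound

Let $\mathcal E$ be the event that, for all $u\ne j$ and all $\rho$ of size at most $\lambda$,
$$|\hat s_j(\rho)-s_j(\rho)|\le\frac{\mu^2}{16}\max\{B(\rho),B_0\}.\tag{3}$$
Every soft set used by the algorithm has size at most $\lambda$, because $\pi$ is a probability vector.

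**Lemma 5.3.** *Assume $\mathcal E$. In Step 3, $\eta<\tau$ if and only if $\partial u\subseteq S$. Whenever Step 4 is executed, $A$ contains a neighbor of $u$ and $\pi(A)\le1/(4d)$.*

*Proof.* If $\partial u\subseteq S$, all scores vanish, so $\eta\le\mu^2B_0/16<\tau$.

Otherwise $B\ge B_0$, and the neighbor $i$ from Corollary 5.2 has $\hat s_i\ge\mu B/2$. Hence
$$\tau\le\mu B/2\le\eta\le2B .$$
In particular $\hat s_i\ge\mu\eta/4$, so $i\in A$.

Every $j\in A$ has $\hat s_j\ge\mu^2B/8$, and therefore $s_j\ge\mu^2B/16$. Nodes of $S$ have score zero, so $A$ is disjoint from $S$. The weighted bound in Corollary 5.2 now gives
$$\lambda\,\pi(A)\cdot\frac{\mu^2B}{16}\le\sum_{j\in A}\rho_js_j\le\Lambda B .$$
By the choice of $\lambda$, this says $\pi(A)\le1/(4d)$. ∎

**Lemma 5.4.** *Assume $\mathcal E$. Then Step 4 is executed at most $2d\log_2p$ times, and the output is $\partial u$.*

*Proof.* The product $\prod_{i\in\partial u}\pi_i$ is initially at least $p^{-d}$ and never exceeds one. Each execution of Step 4 doubles at least one factor and then divides every factor by $1+\pi(A)$. So the product grows by a factor of at least
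$$2\Big(1+\frac1{4d}\Big)^{-d}\ge2e^{-1/4}>\sqrt2 .$$
This bounds the number of rounds.

At Step 5 we have $\partial u\subseteq S$. Apply Corollary 5.2 to $S\setminus i$. If $i$ is not a neighbor, its score is zero and $\hat s_i<\tau$. If $i$ is a neighbor, it is the only one outside $S\setminus i$, so $\hat s_i\ge\mu B/2\ge\tau$. ∎

*Proof of Theorem 4.1 for four samples.* By Lemma 3.1, $\mathcal E$ has probability at least $1-\zeta$ once
$$n\ge256(4\lambda+12)\,\mu^{-4}\kappa^{-4}\cdot e^{4\lambda}\alpha^{-4}\ln(p/\zeta).$$
We have $\lambda>130$, $\mu^{-4}\le\lambda^2$ and $\kappa^{-4}\le e^{\lambda/16}$. So the factor before the dot is at most $e^\lambda$, and Lemma 5.4 applies.

In one round, all $2n$ weights and then all scores can be computed with $O(np)$ operations. Pruning also costs $O(np)$, since a pair of samples contributes to $\hat s_i(S\setminus i)$ only if $i$ is its unique disagreement in $S$. ∎

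### 5.3 Ferromagnets

We now prove the second part of Theorem 4.1. Condition on $\Sigma=(X+X')/2$. This determines the set $D=\{j:\Delta_j\ne0\}$ and hence $W_\rho$. Since
$$X_iX_j+X_i'X_j'=2\Sigma_i\Sigma_j+2\Delta_i\Delta_j,$$
the conditional law of $\Delta_D$ is a zero-field Ising model with couplings $2\theta_{ij}\ge0$. Griffiths' inequality [11] states that pair correlations in such a model are nonnegative. Therefore $\nu_j\ge0$ for all $j$.

Redefine $s_j=\bar\nu_j^2$, $\hat s_j=\hat\nu_j^2$ and $B=(\frac1n\sum_ta_t)^2$. Corollary 5.2 remains true. The bounds $s_j\le B$ and $B\ge B_0$ follow from (a) and (d). The weighted bound follows from (c) and the triangle inequality in weighted $\ell^2$. Nonnegativity and (b) give $\sum_{i\in U}\bar\nu_i\ge\sqrt B/K$, so some $s_i\ge\mu B$.

For the stated $n$, Lemma 3.1 gives $|\hat\nu_j-\bar\nu_j|\le\epsilon:=\mu^2\sqrt{B_0}/48$. Hence $|\hat s_j-s_j|\le2\epsilon\sqrt B+\epsilon^2$, which implies (3). Lemmas 5.3 and 5.4 apply unchanged. ∎

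## 6 Proof of Proposition 5.1

Write $W=W_\rho$ and $Z=\mathsf EW$. Let $Q$ be the law of $(X,X')$ reweighted by $W/Z$. Two independent samples agree on $S$ with probability at least $2^{-|S|}$, so
$$Z\ge2^{-|S|}\exp\Big(-\sum_{j\notin S}\rho_j\Big)\ge e^{-|\rho|}.\tag{4}$$
Define
$$\varphi=\mathsf E[\Delta_u\mid X_{V\setminus u},X'_{V\setminus u}],\qquad L=\sum_{i\in U}\theta_{ui}\Delta_i,\qquad a=\mathsf E[W|\varphi|].$$

Under $Q$ we have $\Delta_S=0$. The derivative of $\tanh$ on $[-\gamma,\gamma]$ lies in $[e^{-2\gamma},1]$. So (1) and the mean value theorem give, $Q$-almost surely,
$$\operatorname{sign}\varphi=\operatorname{sign}L,\qquad e^{-2\gamma}|L|\le|\varphi|\le|L|.\tag{5}$$
Since $W$ does not depend on the spins at $u$,
$$\nu_j=\mathsf E[W\varphi\,\Delta_j].\tag{6}$$
This proves (a).

Let $\vartheta=\sum_{i\in U}|\theta_{ui}|$. If $\vartheta=0$, then $a=0$ and all claims are trivial. Assume from now on that $\vartheta>0$.

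**Proof of (b).** The idea is to replace the couplings by weights that define the same threshold function and have a good margin. Let $U'=\{i\in U:\theta_{ui}\ne0\}$. Consider the polyhedron of vectors $w\in\mathbb R^{U'}$ such that
$$w\cdot z\ge1\quad\text{for all }z\in\{0,\pm1\}^{U'}\text{ with }\textstyle\sum_i\theta_{ui}z_i>0 .$$
It contains a large multiple of $(\theta_{ui})_{i\in U'}$. It contains no line, since its constraints include $\operatorname{sign}(\theta_{ui})w_i\ge1$. So it has a vertex $w$.

This vertex solves $Mw=\mathbf 1$ for an invertible matrix $M$ of order at most $d$ with entries in $\{0,\pm1\}$. By Cramer's rule and Hadamard's inequality, $|w_i|\le d^{d/2}$. Thus $\|w\|_1\le K$.

By (5), $\varphi\,(w\cdot\Delta_{U'})\ge|\varphi|$ whenever $W>0$. Multiplying by $W$ and using (6),
$$a\le\sum_{i\in U'}w_i\nu_i\le K\max_{i\in U}|\nu_i| .$$

**Proof of (d).** Choose $i\in U$ with $|\theta_{ui}|\ge\vartheta/d$. Under $Q$, condition on every coordinate of $(X,X')$ except $X_i$. The odds of $X_i=+1$ are the Ising odds multiplied by $e^{\pm\rho_i}$, and $\rho_i<1$. So each value of $X_i$ has conditional probability at least
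$$(1+e^{2\gamma+1})^{-1}\ge e^{-2\gamma}/4 .$$
The two resulting values of $L$ differ by $|\theta_{ui}|$, so $\mathsf E_Q|L|\ge e^{-2\gamma}\vartheta/(4d)$. By (5),
$$\mathsf E_Q|\varphi|\ge\kappa\vartheta.\tag{7}$$
Since $a=Z\,\mathsf E_Q|\varphi|$, part (d) follows from (4).

**Proof of (c).** By (5) and (7) we have $|\varphi|\le\vartheta\le\kappa^{-1}\mathsf E_Q|\varphi|$ under $Q$. Lemma 7.1 below then gives
$$\sum_{j\notin S}\rho_j\big(\mathsf E_Q[\varphi\Delta_j]\big)^2\le\Lambda\,(\mathsf E_Q|\varphi|)^2 .$$
Multiply by $Z^2$ and use (6). ∎

It remains to justify the other values of $K$ in Remark 4.2. For couplings of equal magnitude, take $w_i=\operatorname{sign}\theta_{ui}$ in the proof of (b). For $K=1/\kappa$, combine (5), (6), Cauchy–Schwarz and (7):
$$\sum_{i\in U}\theta_{ui}\nu_i=\mathsf E[W\varphi L]\ge\mathsf E[W\varphi^2]\ge a^2/Z\ge\kappa\vartheta a .$$

## 7 Technical lemma

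The next lemma says that after soft conditioning, no bounded function can be correlated with a set of nodes of large total weight. It makes no use of the Ising structure.

**Lemma 7.1.** *Let $X,X'$ be i.i.d. with any law on $\{\pm1\}^V$, and let $Q$ be their joint law reweighted by $W_\rho$. Suppose that $\varphi=\varphi(X,X')$ satisfies $|\varphi|\le\kappa^{-1}\mathsf E_Q|\varphi|$ almost surely under $Q$. Then*
$$\sum_{j\notin S}\rho_j\big(\mathsf E_Q[\varphi\Delta_j]\big)^2\le(\mathsf E_Q|\varphi|)^2\ln(2/\kappa).$$

*Proof.* Let $T(x)=(\sqrt{\rho_j}\,x_j/2)_{j\notin S\cup\{u\}}$ and $Y=T(X)-T(X')$. Then $Y_j=\sqrt{\rho_j}\,\Delta_j$ and
$$W_\rho=\mathbf 1\{X_S=X'_S\}\,e^{-\|Y\|^2}.$$

We first show that $Y$ is sub-Gaussian under $Q$. Define
$$F(y)=\mathsf E\big[\mathbf 1\{X_S=X_S'\}\,e^{-\|Y-y\|^2}\big].$$
For a standard Gaussian vector $g$ we have $e^{-\|v\|^2}=\mathsf E_ge^{\mathrm i\sqrt2\,g\cdot v}$. Because $X$ and $X'$ are independent with the same law,
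$$F(y)=\mathsf E_g\Big[e^{-\mathrm i\sqrt2\,g\cdot y}\sum_{x_S}\Big|\mathsf E\big[\mathbf 1\{X_S=x_S\}e^{\mathrm i\sqrt2\,g\cdot T(X)}\big]\Big|^2\Big]\le F(0).$$
Expanding the square in the definition gives $F(y)=F(0)\,e^{-\|y\|^2}\,\mathsf E_Qe^{2y\cdot Y}$. Hence
$$\mathsf E_Qe^{2y\cdot Y}\le e^{\|y\|^2}\qquad\text{for every }y.\tag{8}$$

We may assume $\mathsf E_Q|\varphi|>0$. Let $Q'$ be $Q$ reweighted by $|\varphi|$, so that $dQ'/dQ\le1/\kappa$. Take $y=\mathsf E_Q[\varphi Y]/\mathsf E_Q|\varphi|$. By Jensen's inequality, and (8) applied to $\pm y$,
$$2\|y\|^2=\mathsf E_{Q'}[2\operatorname{sign}(\varphi)\,y\cdot Y]\le\ln\mathsf E_{Q'}e^{2|y\cdot Y|}\le\ln(2/\kappa)+\|y\|^2 .$$
So $\|y\|^2\le\ln(2/\kappa)$, which is the claim. ∎

## 8 Lower bounds

### 8.1 Antiferromagnets with two or three samples

We first check that two samples per batch carry enough information.

**Proposition 8.1.** *Suppose all the models are antiferromagnetic and (2) holds. Then $G$ can be learned with probability $1-\zeta$ from $n=O(\log(p/\zeta))$ batches of two samples, in time $O(np^{2d+2})$. The constants depend on $d,\alpha,\beta,h$.*

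*Proof.* Fix $u\ne i$, and let $T_0,T_1$ range over the subsets of $V\setminus\{u,i\}$ of size at most $d$.

If $i\notin\partial u$, then $T_0=\partial u$ satisfies $\bar\nu_i(T_0\cup T_1)=0$ for every $T_1$.

If $i\in\partial u$, then for every $T_0$ the choice $T_1=\partial u\setminus i$ leaves $U=\{i\}$. By (5) and (6), $\nu_i=-a$ in every batch. Proposition 5.1(d) then gives $\bar\nu_i(T_0\cup T_1)\le-\kappa\alpha e^{-2d}$.

Lemma 3.1, applied with size bound $2d$, lets us distinguish these cases by trying all pairs $T_0,T_1$. ∎

The exponent in this search cannot be made sublinear in $d$, even with a third sample.

**Theorem 8.2.** *There is an absolute constant $c>0$ such that, for every sufficiently large $d$, there are $\alpha,\beta,h>0$ with the following property. Consider any randomized statistical query algorithm for batches of three samples that makes at most $p^{cd}$ queries of tolerance $p^{-cd}$. There is an instance of degree $d$, and a valid way of answering its queries, on which it finds the graph with probability $O_d(1/p)$. In this instance every edge has coupling in $[-\beta,-\alpha]$ in every batch.*

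The instance is a clique hidden among isolated nodes. We view a batch on $r$ nodes as an element of $(\{\pm1\}^3)^r$. Let $\mathcal N$ be the law on $\{\pm1\}^3$ of three conditionally independent spins whose common mean $b$ is uniform on $\{\pm\frac14,\pm\frac12\}$. This is the law of an isolated node with a random field. Let $\mathcal A_r$ be the set of Ising laws on the complete graph on $r$ nodes with all couplings strictly negative.

**Proposition 8.3.** *There is an absolute constant $C_0$ such that the following holds for all $k\geq1$ and $r\ge C_0k$. Some finite mixture $\mathcal M$ of laws $P^{\otimes3}$, with $P\in\mathcal A_r$, has marginal $\mathcal N^{\otimes k}$ on every set of $k$ nodes.*

*Proof of Theorem 8.2.* Let $r=d+1$, $k=\lfloor r/C_0\rfloor$ and $c=1/(6C_0)$, so that $3cd\le k$ for large $d$. For a tuple $T$ of $r$ distinct nodes, let $D_T$ be the batch law that is $\mathcal M$ on $T$ and independently $\mathcal N$ at every other node. This is an instance whose graph is the clique on $T$. Since the mixture is finite, it satisfies bounds $\alpha,\beta,h$ that depend only on $d$.

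Let $D_0=\mathcal N^{\otimes V}$. For a query $f$, let $f=\sum_{A\subseteq V}f_A$ be its orthogonal (Efron–Stein) decomposition in $L^2(D_0)$. The likelihood ratio $R=dD_T/dD_0$ has components only on sets $A\subseteq T$. By Proposition 8.3 it has none with $1\le|A|\le k$. Hence
$$|\mathsf E_{D_T}f-\mathsf E_{D_0}f|^2\le\|R\|_2^2\sum_{A\subseteq T,\ |A|>k}\|f_A\|_2^2 ,$$
and $\|R\|_2$ depends only on $d$.

Take $T$ uniformly at random. Then $\mathsf P(A\subseteq T)\le(r/p)^{|A|}$ and $\sum_A\|f_A\|_2^2\le1$, so the right side has mean $O_d(p^{-k-1})$. By Markov's inequality, $\mathsf E_{D_0}f$ is a valid answer to $f$ except with probability $O_d(p^{2cd-k-1})$.

Let the oracle give this answer whenever it is valid. Fix the coins of the algorithm and consider its run on the answers $\mathsf E_{D_0}f$. The queries and the output of this run do not depend on $T$. By a union bound, the true run coincides with it except with probability $O_d(p^{3cd-k-1})=O_d(1/p)$. Its output is correct with probability at most $1/\binom pr$. Averaging over the coins, some $T$ satisfies the claim. ∎

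### 8.2 Proof of Proposition 8.3

We use two lemmas. The first provides a supply of antiferromagnets.

**Lemma 8.4.** *The closure of $\mathcal A_r$ contains all product laws. It also contains every mixture of product laws $P_1,\dots,P_s$ for which there are distinct nodes $v_1,\dots,v_s$, called hubs, such that under $P_e$ the spin at $v_e$ is $+1$ and the other hubs are $-1$ almost surely.*

*Proof.* For the first claim, let the couplings tend to zero.

For the second, we may assume by continuity that the mixture weights $q_e$ are positive, and that each non-hub $v$ has a finite field $f_{ev}$ under $P_e$. Fix $f>\max_{e,v} f_{ev}$. Put $o_e=(1+x_{v_e})/2$ and $c_e=\ln q_e-\sum_v\ln(2\cosh f_{ev})$. With $v,v'$ ranging over non-hubs, consider the law proportional to the exponential of
$$-N\Big(\sum_eo_e-1\Big)^2+\sum_ec_eo_e+\sum_vx_v\Big(f+\sum_e(f_{ev}-f)o_e\Big)-\frac1N\sum_{v<v'}x_vx_{v'} .$$
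All its couplings are strictly negative. In the limit $N\to\infty$ exactly one hub is $+1$. It is $v_e$ with probability $q_e$, and the other spins are then independent with fields $f_{ev}$. ∎

Call a function on a product space *$k$-local* if it is a sum of functions of at most $k$ coordinates.

**Lemma 8.5.** *Let $\omega$ be a law of full support on a finite set. There is $C=C(\omega)$ such that the following holds for all $r$ and $k$. If $F$ is $k$-local, and under $\omega^{\otimes r}$ we have $\mathsf EF=0$ and $\mathsf P(F<0)<C^{-2k}/4$, then $F\equiv0$.*

*Proof.* By hypercontractivity there is $C(\omega)$ with $\|F\|_2\le C^k\|F\|_1$ for all $k$-local $F$ [20, Chapter 10]. Since $\mathsf EF=0$,
$$\|F\|_1=2\,\mathsf E\big[|F|\mathbf 1\{F<0\}\big]\le2C^k\,\mathsf P(F<0)^{1/2}\,\|F\|_1 .$$
The coefficient on the right is less than one. ∎

*Proof of Proposition 8.3.* Consider the functions $\Psi(x,y,z)$ of a batch that are $k$-local in the nodes and symmetric in the three samples. Their expectations determine the $k$-node marginals of any law that is symmetric in the samples.

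Suppose the proposition fails. We can then separate the marginals of $\mathcal N^{\otimes r}$ from the convex hull of those of the laws $P^{\otimes3}$. After subtracting a constant, this gives a nonzero $\Psi$ of the above kind with
$$\mathsf E_{\mathcal N^{\otimes r}}\Psi=0,\qquad\Phi(P,P,P)\ge0\quad\text{for all }P\text{ in the closure of }\mathcal A_r,\tag{9}$$
where $\Phi(P,P',P'')=\mathsf E_{P\otimes P'\otimes P''}\Psi$. The form $\Phi$ is symmetric and trilinear. We show in three steps that $\Psi\equiv0$. For $x\in[-1,1]^r$, let $P_x$ be the product law with mean $x$.

*Step 1: $\Phi(P_x,P_x,P_x)=0$ for all $x$.* This quantity is nonnegative by Lemma 8.4 and (9). Its average over the grid $\{\pm\frac14,\pm\frac12\}^r$ is $\mathsf E_{\mathcal N^{\otimes r}}\Psi=0$, so it vanishes on the grid. It is a polynomial of degree at most three in each coordinate, so it vanishes everywhere.

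*Step 2: $\Psi(x,x,y)=0$ for all $x,y\in\{\pm1\}^r$.* Put $F(x,y)=\Phi(P_x,P_x,P_y)$. This is a $k$-local function of the pairs $(x_v,y_v)$.

Suppose one node has $(x_v,y_v)=(1,-1)$ and another has $(-1,1)$. These two nodes are hubs for $P=(1-\epsilon)P_x+\epsilon P_y$. By Lemma 8.4, (9) and Step 1,
$$0\le\Phi(P,P,P)=3\epsilon F(x,y)+O(\epsilon^2).$$
So $F(x,y)\ge0$ whenever two such nodes exist.

Now draw the pairs $(x_v,y_v)$ independently from the following law $\omega$ on eight points.

| $(x_v,y_v)$ | $\pm(1,1)$ | $\pm(1,-1)$ | $\pm(\frac12,-1)$ | $\pm(\frac12,1)$ |
|---|---|---|---|---|
| probability of each point | $1/28$ | $1/28$ | $1/28$ | $11/28$ |

Then $\mathsf P(F<0)\le2(27/28)^r$.

The weights are chosen so that $\mathsf Ex_v^2=\mathsf Ex_vy_v=5/14$. Take three conditionally independent spins with means $x_v,x_v,y_v$. All their pair moments equal $5/14$, and their odd moments vanish by symmetry. They therefore have the same law as three conditionally independent spins with a common mean $\pm\sqrt{5/14}$ of uniformly random sign.

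It follows that $\mathsf EF$ is an average of values $\Phi(P_b,P_b,P_b)$, and so it is zero by Step 1. If $C_0$ is large enough, Lemma 8.5 shows that $F$ vanishes on the support of $\omega^{\otimes r}$. This support includes all $x,y\in\{\pm1\}^r$.

*Step 3: $\Psi\equiv0$.* Let $x,y,z$ be independent and uniform on $\{\pm1\}^r$. Except with probability $3(7/8)^r$, each of the patterns $(+,-,-)$, $(-,+,-)$ and $(-,-,+)$ occurs at some node. These nodes are hubs for the uniform law $P$ on $\{x,y,z\}$. By Lemma 8.4, (9) and Step 2,
$$0\le\Phi(P,P,P)=\tfrac6{27}\Psi(x,y,z).$$
Also $\mathsf E\Psi=\Phi(P_0,P_0,P_0)=0$. If $C_0$ is large enough, Lemma 8.5 gives $\Psi\equiv0$, a contradiction. ∎

### 8.3 Sharpness of Proposition 1.1

Write $w\cdot x=w_0+\sum_{i=1}^dw_ix_i$, and set $x_0=1$. We use the following result of Håstad [14], extended to all $d$ by Alon and Vũ [1]. There is a threshold function $f:\{\pm1\}^d\to\{\pm1\}$ such that every integer vector $w$ with $f(x)\,(w\cdot x)>0$ for all $x$ has an entry of size at least $d^{(1/2-o(1))d}$.

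Let $M$ be the least value of $\|w\|_1$ over real $w$ with $f(x)\,(w\cdot x)\ge1$ for all $x$, and fix a minimizer $w$. Rounding $(d+1)w$ gives an integer representation of $f$, so $M\ge d^{(1/2-o(1))d}$. By the minimax theorem there is a law $D$ on $\{\pm1\}^d$ with $|\mathsf E_D[f(x)x_i]|\le1/M$ for $i=0,\dots,d$. Therefore
$$|\mathrm{Cov}_D(f,x_i)|\le2/M,\qquad\mathrm{Var}_D(f)\ge1-M^{-2}.\tag{10}$$

We now realize this law by Ising models. On nodes $1,\dots,d,j$, consider the law of $(x,f(x))$, where $x$ has probability proportional to $D(x)/\cosh(Nw\cdot x)$. By Lemma 8.4, with one extra hub for each point of the support, it is a limit of marginals of Ising models.

Attach a new node $u$ with field $Nw_0$ and couplings $Nw_i$ to the nodes $1,\dots,d$. Summing over $X_u$ multiplies the weight of $x$ by $2\cosh(Nw\cdot x)$, which restores $D$. Take the limit in Lemma 8.4 first, and then let $N\to\infty$. The law of $(X_1,\dots,X_d,X_j,X_u)$ tends to that of $(x,f(x),f(x))$ under $D$.

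Finally, replace each node other than $u$ by a path of copies, one for each incident edge, and put its field on one copy. Letting the couplings along the paths tend to $+\infty$ recovers the same law, on a graph of maximum degree at most $\max(d,3)$. By (10), any factor valid in Proposition 1.1 is at least
$$\tfrac12M(1-M^{-2})\ge d^{(1/2-o(1))d}.$$
Lengthening the path of $j$ puts a copy of it arbitrarily far from $u$. ∎

## 9 Proof of Lemma 3.1

We first treat ordinary sets. Fix $u\ne j$ and $R,R'\subseteq V\setminus u$. Let $\chi_t$ be the product of $W_R\Delta_u\Delta_j$ on the first pair of batch $t$ and $W_{R'}\Delta_u\Delta_j$ on the second pair. Then $|\chi_t|\le1$. Given $\theta^{(t)}$ and the past, its mean is $\nu_j(R;\theta^{(t)})\,\nu_j(R';\theta^{(t)})$.

Let $\delta(R,R')$ be the average over $t$ of $\chi_t$ minus this conditional mean. The Azuma–Hoeffding inequality gives $\mathsf P(|\delta(R,R')|>x)\le2e^{-nx^2/2}$. So the bound
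$$\delta(R,R')^2\le\frac2n\ln\frac{16\,p^{2+|R|+|R'|}}\zeta\tag{11}$$
holds for all $u,j,R,R'$ simultaneously, except with probability at most
$$\frac\zeta8\sum_{R,R'\subseteq V}p^{-|R|-|R'|}=\frac\zeta8\Big(1+\frac1p\Big)^{2p}<\zeta .$$

Assume (11), and let $\rho$ be any soft set of size at most $\lambda$. Let $R$ be a random set that contains each node $i\neq u$ independently with probability $1-e^{-\rho_i}$, and let $R'$ be an independent copy. Then $W_\rho=\mathsf E_RW_R$ and $\mathsf E|R|\le|\rho|\le\lambda$. It follows that
$$\hat s_j(\rho)-s_j(\rho)=\mathsf E_{R,R'}\,\delta(R,R').$$
By Jensen's inequality and (11), the square of this quantity is at most
$$\frac2n\Big((2\lambda+2)\ln p+\ln\frac{16}\zeta\Big)\le\frac{(4\lambda+12)\ln(p/\zeta)}n .$$
For $\hat\nu_j$, repeat the argument without the second pair. ∎

## 10 Discussion

Near-quadratic structure learning does not depend on being able to estimate the model. Four samples from each model are enough, and within the statistical query framework three are not.

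Our bounds leave several things open. The number of batches in Theorem 4.1 is doubly exponential in $d$ for general couplings. For i.i.d. data, singly exponential dependence is necessary [21] and sufficient [16, 26]. We do not know whether it can be achieved in near-quadratic time with four samples per batch. Section 8.3 shows that this cannot be done just by improving the temperature-free factor in Proposition 1.1.

Theorem 8.2 applies only to statistical query algorithms, and its constants $\alpha,\beta,h$ come from a separation argument. An explicit construction, or a reduction from a standard problem such as sparse parity with noise, would be valuable. Finally, Lemma 7.1 holds for arbitrary distributions, so soft conditioning may be useful for other models in which some neighbor is always influential, such as those of [13].
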